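# SEQUENTIAL CONFIDENCE BANDS FOR DENSITIES: HOW MUCH OF THE SAMPLE MUST BE HIDDEN FROM THE STOPPING RULE?

Claude

*Autonomous unpublished manuscript*

This paper determines how many observations must be hidden from an otherwise arbitrary stopping rule if the unadjusted Bickel–Rosenblatt band, computed from all the observations, is to keep its asymptotic coverage probability $1-\alpha$. For a positive density with bounded second derivative, a compactly supported kernel that is Lipschitz on its support, and bandwidth $n^{-\delta}$, $\frac15<\delta<1$, a vanishing fraction suffices. The critical fraction is $2\log\log n/(\delta\log n)$. Across it the worst-case coverage passes from $0$ to $1-\alpha$, and we find the exact profile of the transition. If the rule also chooses the bandwidth from a polynomial range with upper end $n^{-\delta}$, the constant $2$ becomes $7/2$ or $4$, according as the kernel is continuous or not. Overcoverage has a smaller threshold, which we also find.

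*Key words and phrases.* Density estimation, confidence band, optional stopping, overrunning, bandwidth selection, noise sensitivity.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a density $f$, and consider the kernel estimate

$$\hat f_{n,h}(x)=(nh)^{-1}\sum_{i=1}^nK[(x-X_i)/h].$$

Bickel and Rosenblatt (1973) obtained from it a confidence band for $f$ on $[0,1]$ when $n$ and $h$ are fixed in advance. The usual way to pass to a random sample size is Anscombe's (1952) theorem, but the normalized maximal deviations lack the uniform continuity in probability which that theorem requires. Martinsek (1993) therefore used two stages and left the first sample out of the final estimate. Xu and Martinsek (1995) used all the data, but for one particular stopping rule, which they showed to be very nearly deterministic.

Thus the sample size is chosen either from none of the data in the band, or from all of them by a special rule. We ask what lies in between: *how much of the data in the band may a rule see, if nothing at all is assumed about the rule?* For the usual interval for a normal mean, the answer is almost none. A rule that sees a fixed positive fraction of the sample can wait until its standardized sum is large, and so make the coverage arbitrarily small. We show that for the density band the answer is almost all.

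Our assumptions are as follows.

- **(A.1)** $K$ is a symmetric probability density that vanishes outside $[-A,A]$ and is Lipschitz on $[-A,A]$.
- **(A.2)** On an open interval containing $[0,1]$, $f$ is bounded away from zero and has a bounded second derivative.
- **(A.3)** At sample size $n$ the bandwidth lies in $H_n=[n^{-\delta'},n^{-\delta}]$, where $\frac15<\delta\le\delta'<1$.
- **(A.4)** The number of hidden observations is a nonrandom integer $0\le m_n<n$, and $k_n=n-m_n$ is nondecreasing and tends to infinity.

The case $\delta'=\delta$ is that of a prescribed bandwidth. Put $\psi=K/(\int K^2)^{1/2}$. If $K(A)>0$, let $\gamma=1$ and $c_K=\pi^{-1/2}\psi^2(A)$. If $K(A)=0$, let $\gamma=2$ and $c_K=(2\pi)^{-1}(\int\psi'^2)^{1/2}$. Define

$$u_h=(2\log h^{-1})^{1/2},\qquad d_h=u_h+u_h^{-1}\Big\{\log c_K+\Big(\frac1\gamma-\frac12\Big)\log\log h^{-1}\Big\}.$$

Let $G(z)=\exp(-2e^{-z})$ and $G(z_\alpha)=1-\alpha$, where $0<\alpha<1$. The event that the Bickel–Rosenblatt band covers $f$ is

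$$\mathcal C_n(h)=\bigg\{f(x)\in\hat f_{n,h}(x)\pm\Big(\frac{\hat f_{n,h}(x)\int K^2}{nh}\Big)^{1/2}\Big(d_h+\frac{z_\alpha}{u_h}\Big)\ \ \forall\,0\le x\le1\bigg\}.$$

Let $\mathcal F_k$ be the completed $\sigma$-field generated by $X_1,\dots,X_k$. A *blinded rule* is a finite random sample size $N$ together with a bandwidth $\hat h\in H_N$ such that

$$\{N=n,\ \hat h\le t\}\in\mathcal F_{k_n}\qquad\text{for all }n\text{ and }t.$$

The rule does not see the last $m_n$ observations, but the band uses all $n$. Let $\mathcal B(n_0)$ be the class of blinded rules with $N\ge n_0$.

Write $\log_2$ and $\log_3$ for the iterated logarithms and $\Phi$ for the standard normal distribution function. Set

$$\tau_n=\frac{m_n}{n}\,\delta\log n,\qquad \kappa=\begin{cases}2,&\delta'=\delta,\\ 3+1/\gamma,&\delta'>\delta,\end{cases}$$

and, whenever the limits exist in $[-\infty,\infty]$,

$$a=\lim_{n\to\infty}\frac{\tau_n-\kappa\log_2n}{(2\kappa\log_2n)^{1/2}},\qquad b=\lim_{n\to\infty}\frac{\tau_n-\log_3n}{(2\log_3n)^{1/2}}.$$

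**THEOREM 1.** *Assume* (A.1)–(A.4). *If $a$ exists, then*

$$\lim_{n_0\to\infty}\ \inf_{\mathcal B(n_0)}P\{\mathcal C_N(\hat h)\}=(1-\alpha)\,\Phi(a).\tag{1.1}$$

*If $b$ exists, then*

$$\lim_{n_0\to\infty}\ \sup_{\mathcal B(n_0)}P\{\mathcal C_N(\hat h)\}=(1-\alpha)^{\Phi(b)}.\tag{1.2}$$

*In particular, when $a$ exists, the coverage tends to $1-\alpha$ uniformly over blinded rules if and only if $a=\infty$.*

Theorem 1 comes from an almost sure statement. Let $\pi_n(h)=P\{\mathcal C_n(h)\mid\mathcal F_{k_n}\}$, in the version obtained by integrating out the hidden observations.

**THEOREM 2.** *Assume* (A.1)–(A.4). *If $a$, respectively $b$, exists, then with probability one*

$$\liminf_{n\to\infty}\inf_{h\in H_n}\pi_n(h)=(1-\alpha)\Phi(a),\qquad \limsup_{n\to\infty}\sup_{h\in H_n}\pi_n(h)=(1-\alpha)^{\Phi(b)}.$$

*The same holds if $n$ is restricted to a fixed infinite set $\mathcal N$ of integers with bounded gaps.*

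The simplest way to blind a rule is to let the sampling run on after the rule has stopped. For $\beta>0$ and integers $t\ge3$, put

$$n_\beta(t)=t+\lceil\beta\,t\log_2t/\log t\rceil.$$

**COROLLARY 1.** *Assume* (A.1)–(A.3).

(i) *Let $\beta>\kappa/\delta$, and let $T_i\ge3$ be any finite stopping times tending to infinity in probability. If $N_i\ge n_\beta(T_i)$ and $\hat h_i\in H_{N_i}$ are $\mathcal F_{T_i}$-measurable, then*

$$P\{\mathcal C_{N_i}(\hat h_i)\mid\mathcal F_{T_i}\}\to1-\alpha\quad\text{in probability}.$$

(ii) *Consider the infimum of $P\{\mathcal C_{n_\beta(T)}(\hat h)\}$ over finite stopping times $T\ge t_0$ and $\mathcal F_T$-measurable $\hat h\in H_{n_\beta(T)}$. As $t_0\to\infty$, it tends to $(1-\alpha)/2$ if $\beta=\kappa/\delta$, and to $0$ if $\beta<\kappa/\delta$.*

So one may stop for any reason, pick the bandwidth from $H_N$ by any method, take $o(T)$ further observations and report the ordinary band. In particular, a two-stage procedure may pool its samples whenever the second is as large as (i) requires.

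Earlier treatments of data-dependent choices either discard data or change the calibration. Giné and Nickl (2010) choose the bandwidth from one part of the sample and build the band from another part of comparable size. Chernozhukov, Chetverikov and Kato (2014) and Armstrong and Kolesár (2018) use critical values that hold for all bandwidths at once, as confidence sequences do for all sample sizes [Robbins (1970)]. Fithian, Sun and Taylor (2014), and Green and Taylor (2025) for peaks of random fields, reuse the selection data by conditioning on a specified selection event. Work on overrunning [Anderson (1964), Hall and Ding (2008)] likewise treats specified sequential tests. Here the rule is unspecified, and the band is not altered.

The mechanism is a form of noise sensitivity in the sense of Benjamini, Kalai and Schramm (1999); see also Ahlberg (2014). Fresh data move a normalized peak of height $y$ to about $y-\tau+(2\tau)^{1/2}g$, where $g$ is standard normal and $\tau=(m_n/n)\log h^{-1}$. This description of Gaussian extremes is due to Brown and Resnick (1977) and Hüsler and Reiss (1989), and to Kabluchko (2009) for space-time processes. In those distributional results, two maxima become independent as soon as $\tau\to\infty$. Theorem 1 shows that this is not enough against a stopping rule, which can wait for an exceptional configuration of peaks. Our task is to control the conditional coverage at all sample sizes and bandwidths simultaneously.

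Sections 2 and 3 contain the proofs. Section 4 discusses the size of the threshold and the scope of the results.

## 2. Some lemmas

The key step is Lemma 4, which factors the conditional coverage in a Gaussian model into two parts. One comes from the many low peaks and is nonrandom. The other comes from the few high peaks. Lemmas 1–3 prepare for this, and Lemma 5 carries the factorization over to $\pi_n(h)$. Lemmas 6 and 7 then locate the high peaks. As in Xu and Martinsek (1995), the passage to the Gaussian model rests on strong approximation and a modulus of continuity.

Positive constants $c,C$ may change from line to line, and $\|\cdot\|$ is the supremum norm on $[0,1]$. Let $W$ be a Brownian sheet on $[0,\infty)\times\mathbb R$, let $\psi_{x,h}(t)=h^{-1/2}\psi((x-t)/h)$, and put

$$Y_{s,h}(x)=s^{-1/2}\int\psi_{x,h}(t)\,W(s,dt),$$

$$Z_{s,h}(x)=u_h(|Y_{s,h}(x)|-d_h),\qquad S_{s,h}=\sup_{0\le x\le1}Z_{s,h}(x).$$

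The integral is defined by parts, so $Y$ is continuous in all its arguments. The stationary process $t\mapsto Y_{s,h}(ht)$ has a compactly supported covariance. Near zero this covariance is $1-\psi^2(A)|t|+o(t)$ if $\gamma=1$, and $1-\frac12t^2\int\psi'^2+o(t^2)$ if $\gamma=2$. The Gaussian extreme value theorem in the Appendix of Bickel and Rosenblatt (1973) therefore gives

$$P\{S_{s,h}\le z\}\to G(z)\qquad\text{as }h\to0.\tag{2.1}$$

The left side does not depend on $s$.

**LEMMA 1.** *Let $\rho=EY_{s,h}(x)Y_{s',h'}(x')$, $\mu=|\log(s'/s)|$ and $\lambda=|\log(h'/h)|$. Then $\rho\ge0$ and*

$$c\min(1,\mu+\lambda^\gamma)\le1-\rho\le C\big(\mu+\lambda^\gamma+|(x-x')/h|^\gamma\big).$$

*If $h=h'$, then also $1-\rho\ge c\min(1,|(x-x')/h|^2)$.*

PROOF. We have $\rho=e^{-\mu/2}\langle\psi_{x,h},\psi_{x',h'}\rangle$. A translation or dilation of size $t\le1$ changes $\psi$ by $O(t^\gamma)$ in squared $L^2$ norm. This gives the upper bound.

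The autocorrelation of a real unit vector in $L^2(\mathbb R)$ is the characteristic function of a density. At lag $t$ it is therefore at most $1-c\min(1,t^2)$. Applied to $\psi$, this proves the last assertion. By Plancherel's theorem, $\langle\psi_{x,h},\psi_{x',h'}\rangle$ is at most the autocorrelation at lag $\lambda$ of the unit vector $t\mapsto\pi^{-1/2}e^{t/2}|\hat\psi(e^t)|$. This proves the lower bound when $\gamma=2$.

Now let $\gamma=1$ and $h<h'$. One end of the support of $\psi_{x',h'}$, of length $A(h'-h)$, lies outside the support of $\psi_{x,h}$. Since $\psi(A)>0$, the integral of $\psi_{x',h'}^2$ over that end is at least $c\min(1,\lambda)$. The Cauchy–Schwarz inequality completes the proof. □

Consider a set on which $\log s$ varies by $O(\Delta)$, $\log h$ by $O(\Delta^{1/\gamma})$ and $x$ by $O(h\Delta^{1/\gamma})$, where $\Delta\le1$. By Lemma 1, Dudley's entropy bound and Borell's inequality [Adler and Taylor (2007), Theorems 1.3.3 and 2.1.1], the oscillation of $Y$ on this set satisfies

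$$P\{\operatorname{osc}Y>t\Delta^{1/2}\}\le Ce^{-ct^2},\qquad t>0.\tag{2.2}$$

From now on $r$ is a large integer, $\ell=\log r$, and bandwidths satisfy $r/6\le\log h^{-1}\le2r$. Estimates are uniform over this range. A probability is *negligible* if it is $O(r^{-p})$ for every $p$.

A *cell* is a rectangle in $(\log s,\log h)$ with sides at most $1/r$ and $r^{-1/\gamma}$; it may be a single point. Given a cell with largest bandwidth $h$, cut the $x$-axis into intervals of length $hr^{-1/\gamma}$. The product of the cell with one of these intervals is a *box*. If the $x$-coordinates of two points differ by at least $3A$ times the larger of their bandwidths, then the restrictions of $Y$ to their boxes are independent.

**LEMMA 2.** (i) *For a box $Q$ with largest bandwidth $h$, and $|y|\le\ell^2$,*

$$P\{\sup\nolimits_QZ>y\}\le Chr^{-1/\gamma}e^{-y}.$$

(ii) *Fix $(s,h)$ and $(s',h')$ with $\lambda=\log(h'/h)\ge0$, a sign $\chi=\pm1$ and $\rho_0\in[0,1]$. Let $\mathcal R\subset[0,1]^2$ be a set of pairs $(x,x')$ with $|x-x'|\le3Ah'$ and $\chi\rho\le\rho_0$. The probability that some pair in $\mathcal R$ satisfies*

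$$Z_{s,h}(x)>-\ell^2,\qquad Z_{s',h'}(x')>-\ell^2,\qquad \chi Y_{s,h}(x)Y_{s',h'}(x')>0$$

*is at most $\exp\{\lambda+C\ell^2-cr(1-\rho_0)\}$.*

(iii) *Outside an event of negligible probability, the following holds for all bandwidths and all $s,s'\in[e^{r-2},e^{r+2}]$: $\|Y_{s,h}\|\le r$, and $\|Y_{s,h}-Y_{s',h'}\|\le1/r$ whenever $\mu,\lambda\le r^{-4}$.*

PROOF. (i) Let $Y_0$ be the value of $Y$ at one point of $Q$. Let $R$ be the supremum over $Q$ of the absolute residual from the regression of $Y$ on $Y_0$. Then $R$ is independent of $Y_0$, and

$$\sup\nolimits_Q|Y|\le|Y_0|+R,\qquad R\le\operatorname{osc}_QY+C|Y_0|/r.$$

Let $v$ be the minimum of $d_h+y/u_h$ over the cell, so that $v\asymp r^{1/2}$. The normal hazard rate is at most $v+1$ on $(-\infty,v]$. Hence, by (2.2) with $\Delta=1/r$,

$$P\{\sup\nolimits_Q|Y|>v\}\le2\Phi(-v)\,Ee^{(v+1)R}\le C\Phi(-v).$$

The definition of $d_h$ gives $\Phi(-v)\le Chr^{-1/\gamma}e^{-y}$.

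(ii) Let $v=d_{h'}-\ell^2/u_{h'}$, the smaller of the two levels. Then $v^2/2\ge\log(1/h')-2\ell^2$. At a pair of the stated kind, $|Y_{s,h}(x)+\chi Y_{s',h'}(x')|>2v$. Cover $\mathcal R$ by $Cr^2/h$ products of two boxes. On the part of $\mathcal R$ in one product, this sum has variance at most $2+2\rho_0$ and expected supremum $O(r^{-1/2})$. Borell's inequality bounds the corresponding probability by

$$C\exp\{-v^2/(1+\rho_0)\}\le C\exp\{-v^2/2-v^2(1-\rho_0)/4\}.$$

Now sum over the products.

(iii) Cover the parameter set by $e^{O(r)}$ overlapping sets of the kind in (2.2), with $\Delta=r^{-4}$. On each, the probability that the oscillation exceeds $1/r$ or that $|Y|$ exceeds $r$ is at most $Ce^{-cr^2}$. □

Let $\Theta_r$ be the set of triples $\theta=(s,h,\eta)$ such that $\log s$, $\log h$ and $\eta$ are multiples of $r^{-4}$, $|\log s-r|\le2$, and

$$\tau:=\eta\log h^{-1}\in[\tfrac12\log\ell,\ 30\ell].$$

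This set has $r^{O(1)}$ elements. By the Borel–Cantelli lemma, a property that fails with negligible probability at each $\theta$ almost surely holds on all of $\Theta_r$ for all large $r$.

Given $(s,h)$, define the *blocks*

$$I_j=[(j-1)h^{1/2},\ jh^{1/2}-3Ah],\qquad1\le j\le J=\lfloor h^{-1/2}\rfloor,$$

and let $I_0$ be the rest of $[0,1]$. Put

$$y_j=\sup_{I_j}Z_{s,h},\qquad \nu(y)=\#\{j\ge1:y_j>y\},\qquad w=\log\ell+\tfrac14\log\log\ell.$$

The variables $y_1,\dots,y_J$ are independent and identically distributed.

**LEMMA 3.** *For large $r$,*

$$P\{S_{s,h}>y\}\ge e^{-y}\quad(\ell\le y\le\ell^2),\qquad P\{S_{s,h}\le1-\log\ell\}\ge r^{-4/5}.\tag{2.3}$$

*Almost surely, for all large $r$ and all $\theta\in\Theta_r$, we have $y_0\le-\ell^2$ and $S_{s,h}\le\ell^2$. Moreover, almost surely,*

$$\nu(y)=(2+o(1))e^{-y}\quad\text{uniformly in }\theta\in\Theta_r\text{ and }-\ell^2\le y\le-w.\tag{2.4}$$

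PROOF. Let $|y|\le\ell^2$ and $h'=he^{-y}$. The supremum of $|Y_{s,h}|$ over $[0,e^y]$ has the law of $\|Y_{s,h'}\|$. Taylor expansion gives $u_{h'}(d_h+y/u_h-d_{h'})\to0$ uniformly. By (2.1), the probability that $Z_{s,h}\le y$ on $[0,e^y]$ therefore tends to $e^{-2}$.

Lay out the same pattern of blocks on $[0,e^y]$. There are $(1+o(1))Je^y$ of them. By Lemma 2(i), the probability of an exceedance outside them is at most $Ch^{1/2}(1+e^{-y})\to0$. Independence of the blocks now gives

$$JP\{y_1>y\}=(2+o(1))e^{-y}\quad\text{uniformly in }|y|\le\ell^2.$$

Lemma 2(i) also shows that $P\{y_0>-\ell^2\}$ and $P\{S_{s,h}>\ell^2\}$ are negligible. These facts prove the second assertion and, since $2/e<4/5$, also (2.3).

For $-\ell^2\le y\le-w$, the count $\nu(y)$ is binomial with mean at least $\ell(\log\ell)^{1/4}$. By Chernoff's bound, a relative deviation of fixed size $\varepsilon$ has negligible probability. Apply this at $O(\ell^2/\varepsilon)$ levels spaced at most $\varepsilon$ apart, use the monotonicity of $\nu$, and let $\varepsilon\to0$. □

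For $\theta\in\Theta_r$ write $\xi=Y_{s,h}$, and let $\xi'$ be a copy of $\xi$ independent of $W$. Put

$$\zeta=(1-\eta)^{1/2}\xi+\eta^{1/2}\xi',\qquad\sigma=(2\tau)^{1/2}=u_h\eta^{1/2},$$

$$\Psi_\theta(z)=P\{u_h(\|\zeta\|-d_h)\le z\mid W\},$$

$$V_\theta(z)=G(z)^{\Phi((\tau-\log\ell)/\sigma)}\prod_{j\ge1:\,y_j>-w}\Phi\Big(\frac{z+\tau-y_j}{\sigma}\Big).\tag{2.5}$$

**LEMMA 4.** *Almost surely, for every $z$ and $\varepsilon>0$, for all large $r$ and all $\theta\in\Theta_r$,*

$$V_\theta(z-\varepsilon)-\varepsilon\le\Psi_\theta(z)\le V_\theta(z+\varepsilon)+\varepsilon.$$

PROOF. Drop the subscript from $u_h$ and $d_h$. Since $\eta=O(\ell/r)$,

$$u\{(1-\eta)^{1/2}(d+y/u)-d\}=y-\tau+o(1)\quad\text{uniformly in }|y|\le\ell^2.\tag{2.6}$$

Let $\mathcal E=\{x\in[0,1]:Z_{s,h}(x)>-\ell^2\}$. We claim that each of the following properties fails with negligible probability.

(a) For each $j\ge1$, the set $\mathcal E\cap I_j$ has diameter at most $hr^{-1/4}$, and $\xi$ has constant sign on it.

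(b) Given $W$, the probability that $u(|\zeta(x)|-d)>-\ell$ for some $x\in[0,1]\setminus\mathcal E$ is at most $1/r$.

For (a), first consider violating pairs at distance at most $3Ah$. By Lemma 1, Lemma 2(ii) applies with $\rho_0=1-cr^{-1/2}$ for equal signs and with $\rho_0=0$ for opposite signs. It gives the bound $2\exp(C\ell^2-cr^{1/2})$. More distant pairs lie in independent boxes, so by Lemma 2(i) they contribute at most $CJ(h^{1/2}e^{\ell^2})^2$. Both bounds are negligible.

For (b), put $\zeta'=\eta^{1/2}\xi-(1-\eta)^{1/2}\xi'$. Then $\zeta$ and $\zeta'$ are independent copies of $\xi$, and $\xi=(1-\eta)^{1/2}\zeta+\eta^{1/2}\zeta'$. At a point of the kind described in (b), (2.6) forces

$$\sigma|\zeta'(x)|\ge\ell^2-\ell-\tau-o(1),$$

so that $|\zeta'(x)|\ge c\ell^{3/2}$. Summing over boxes, with Lemma 2(i) for $\zeta$ and (2.2) for $\zeta'$, bounds the unconditional probability by $Ce^{\ell}e^{-c\ell^3}$. Markov's inequality proves the claim.

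Now fix $W$ for which (a), (b) and the conclusions of Lemma 3 hold. For each $j\ge1$ with $y_j>-\ell^2$, let $x_j$ maximize $|\xi|$ on $I_j$, and put $g_j=\xi'(x_j)\operatorname{sign}\xi(x_j)$. Since the blocks are $3Ah$ apart, the $g_j$ are independent standard normal variables. There are at most $3e^{\ell^2}$ of them. By (2.1), and by (2.2) with $\Delta=r^{-1/4}$, with conditional probability $1-o(1)$ we have $\|\xi'\|\le2u$ and

$$|\xi'(x)-\xi'(x_j)|\le r^{-1/16}\quad\text{for all such }j\text{ and all }x\in\mathcal E\cap I_j.$$

On this event $\zeta$ and $\xi$ have the same sign on $\mathcal E$, and (2.6) gives, uniformly in $j$,

$$\sup_{\mathcal E\cap I_j}u(|\zeta|-d)=y_j-\tau+\sigma g_j+o(1).$$

Put $q(y)=\Phi((y-z-\tau)/\sigma)$ and $\Pi(z)=\prod_{y_j>-\ell^2}(1-q(y_j))$. Since $\mathcal E$ does not meet $I_0$, it follows from (b) that

$$\Pi(z-\varepsilon)-o(1)\le\Psi_\theta(z)\le\Pi(z+\varepsilon)+o(1).$$

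It remains to show that $\Pi(z)=V_\theta(z)+o(1)$ for each fixed $z$. Let $U$ and $U'$ be normal with variance $\sigma^2$ and means $z+\tau$ and $z-\tau$. Their densities satisfy $e^{-t}p_U(t)=e^{-z}p_{U'}(t)$. In particular,

$$q(y)=P\{U\le y\}\le e^{y-z}/\sigma.\tag{2.7}$$

Note that $\sigma\to\infty$ and $P\{U'\le-\ell^2\}\to0$. Taking expectations over $U$ only, we obtain from (2.4) and (2.7)

$$\begin{aligned}\sum_{-\ell^2<y_j\le-w}q(y_j)&=E\big[\nu(\max(U,-\ell^2))-\nu(-w);\ U\le-w\big]\\&=2e^{-z}P\{U'\le-w\}+o(1)\\&=2e^{-z}\,\Phi\big((\tau-\log\ell)/\sigma\big)+o(1).\end{aligned}$$

The last step uses $w-\log\ell=o(\sigma)$. Every term of the sum is at most $q(-w)\to0$. Hence the corresponding factors of $\Pi(z)$ multiply to the first factor of (2.5), up to $o(1)$. □

In the remaining lemmas we assume that, for large $n$,

$$\tfrac34\log_3n\le\tau_n\le5\log_2n.\tag{2.8}$$

This holds if $a$ or $b$ is finite. We take $r=\lfloor\log n\rfloor$, so that $\ell=\log_2n+o(1)$ and $\eta_n:=m_n/n=O(\ell/r)$. For $h\in H_n$, let $\theta(n,h)$ be obtained by rounding $\log k_n$, $\log h$ and $\eta_n$ to the nearest multiples of $r^{-4}$. Its value of $\tau$ satisfies

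$$\tau=\eta_n\log h^{-1}+o(1)\ge\tau_n-o(1).\tag{2.9}$$

Since $\delta'/\delta<5$, we have $\theta(n,h)\in\Theta_r$ for large $n$. We write $S_\theta$ for the value of $S$ at the first two coordinates of $\theta$.

**LEMMA 5.** *The observations and $W$ can be constructed on one probability space so that the following holds almost surely. For every $\varepsilon>0$, all large $n$ and all $h\in H_n$, with $\theta=\theta(n,h)$,*

$$V_\theta(z_\alpha-\varepsilon)-\varepsilon\le\pi_n(h)\le V_\theta(z_\alpha+\varepsilon)+\varepsilon,\qquad|S_\theta-S_{k_n,h}|\le\varepsilon.$$

PROOF. Let $F$ be the distribution function of $X_1$ and $F_k$ the empirical distribution function. By Theorem 4 of Komlós, Major and Tusnády (1975), there are versions of the observations, a Brownian sheet $B$ and a finite random variable $R$ such that, for all $k\ge1$,

$$\sup_t\big|k(F_k-F)(t)-B(k,F(t))+F(t)B(k,1)\big|\le R\log^2(k+1).$$

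On a compact neighborhood $I$ of $[0,1]$ on which (A.2) holds, define $W(s,dt)=f(t)^{-1/2}\,d_tB(s,F(t))$. Extend $W$ independently outside $I$. After enlarging $R$, we may assume that $|B(k,1)|+\sup_I|W(k,\cdot)|\le Rk^{1/2}\log(k+1)$ for all $k$.

The total variation of $\psi_{x,h}$ is $O(h^{-1/2})$. That of $\psi_{x,h}\{(f/f(x))^{1/2}-1\}$ is $O(h^{1/2})$, and $\int\psi_{x,h}f=O(h^{1/2})$. Integration by parts therefore gives, for all $k$, all small $h$ and all $x\in[0,1]$,

$$\begin{aligned}\Big|f(x)^{-1/2}\sum_{i\le k}\{\psi_{x,h}(X_i)-E\psi_{x,h}(X_i)\}-k^{1/2}Y_{k,h}(x)\Big|\\ \le CR\{h^{-1/2}+(kh)^{1/2}\}\log^2(k+1).\end{aligned}$$

To compute $\pi_n(h)$, we may take the hidden observations to be the first $m_n$ observations of an independent copy of this construction, with field $Y'$ and variable $R'$. Put

$$D(x)=\Big(\frac{nh}{f(x)\int K^2}\Big)^{1/2}(\hat f_{n,h}(x)-f(x)).$$

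The bias contributes $O(n^{1/2}h^{5/2})$ to $D$. Hence, by (A.3), uniformly in $h\in H_n$,

$$\big\|D-(1-\eta_n)^{1/2}Y_{k_n,h}-\eta_n^{1/2}Y'_{m_n,h}\big\|\le C(1+R+R')n^{-c}.$$

With $v=d_h+z_\alpha/u_h$, the event $\mathcal C_n(h)$ says that

$$D(x)^2\le v^2\Big\{1+\Big(\frac{\int K^2}{nhf(x)}\Big)^{1/2}D(x)\Big\}\quad\text{for all }x\in[0,1].$$

The roots of this quadratic inequality are $\pm v+O(n^{-c})$. Thus $\mathcal C_n(h)$ lies between the two events $\{\|D\|\le v\pm Cn^{-c}\}$.

Finally, replace $(k_n,h,\eta_n)$ by $\theta$. Lemma 2(iii) applies to $Y$ almost surely for large $r$. By scaling in $s$, it also applies to $Y'_{m_n,\cdot}$ with probability tending to one. The weights $\eta_n^{1/2}$ and $(1-\eta_n)^{1/2}$ change by at most $r^{-2}$. So the Gaussian fields change by $O(1/r)$, and their normalized maxima by $O(r^{-1/2})$. This proves the second assertion. It also places $\pi_n(h)$ between $\Psi_\theta(z_\alpha-\varepsilon/2)-\varepsilon/2$ and $\Psi_\theta(z_\alpha+\varepsilon/2)+\varepsilon/2$. Now apply Lemma 4. □

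**LEMMA 6.** *Almost surely, for all large $n$ and all $h\in H_n$, at $\theta=\theta(n,h)$ we have $S_\theta\le\kappa\ell+\ell^{1/3}$, and at most one of $y_1,\dots,y_J$ exceeds $2\kappa\ell/3$.*

PROOF. The first two coordinates of the points $\theta(n,h)$ with $\lfloor\log n\rfloor=r$ can be covered by $O(\ell r^{\kappa-1})$ cells. Indeed, if $\delta'=\delta$, split the range of $\log n$ into $r$ equal parts. Each part needs $O(\ell)$ cells, because $\log k_n=\log n+O(\ell/r)$. If $\delta'>\delta$, then $\log s$ and $\log h$ have ranges of length $O(1)$ and $O(r)$, so $O(r^{2+1/\gamma})$ cells suffice.

By Lemma 2(i), the probability that $S>y$ somewhere in a given cell is at most $Ce^{-y}$. Exceedances in two different blocks occur in independent boxes, so the probability of that is at most $Ce^{-2y}$. The probability of a violation for a given $r$ is therefore at most

$$C\ell r^{\kappa-1}\big(r^{-\kappa}e^{-\ell^{1/3}}+r^{-4\kappa/3}\big),$$

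which is summable in $r$. □

**LEMMA 7.** *Let $\mathcal N$ be an infinite set of positive integers with bounded gaps. Almost surely, each of the following occurs for infinitely many $n\in\mathcal N$:*

(i) *$S_{k_n,h}\ge\kappa\ell-\ell^{1/3}-1$ for some $h\in H_n$ with $\log h^{-1}\le\delta\log n+2r/\ell$;*

(ii) *$S_{k_n,h}\le2-\log\ell$ for $h=n^{-\delta}$.*

PROOF. Let $r_i=\lceil i\log^2i\rceil$ and $s_i=\exp(r_{i-1}+1)$, and consider $n$ with $\lfloor\log n\rfloor=r=r_i$. For large $i$ we have $s_ie^{\ell^2/2}\le k_n<s_{i+1}$. Define

$$\tilde Y_{n,h}=\frac{k_n^{1/2}Y_{k_n,h}-s_i^{1/2}Y_{s_i,h}}{(k_n-s_i)^{1/2}},$$

and let $\tilde S_{n,h}$ be its normalized maximum. This is the field $Y$ at time $k_n-s_i$ for the sheet restarted at $s_i$. The fields belonging to different $i$ are independent. Also

$$\|\tilde Y_{n,h}-Y_{k_n,h}\|\le2e^{-\ell^2/4}\big(\|Y_{k_n,h}\|+\|Y_{s_i,h}\|\big),$$

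so $P\{|\tilde S_{n,h}-S_{k_n,h}|>1\}$ is negligible. We shall use only $r^{O(1)}$ pairs $(n,h)$ for each $i$. Almost surely, then, $\tilde S$ and $S$ eventually differ by at most $1$ at all of them.

For (ii), take one $n\in\mathcal N$ for each $i$. By (2.3), $P\{\tilde S_{n,n^{-\delta}}\le1-\log\ell\}\ge r_i^{-4/5}$. These probabilities have an infinite sum, and the second Borel–Cantelli lemma applies.

For (i), choose of the order of $r/\ell^3$ values $n\in\mathcal N$ whose logarithms lie in $[r,r+1)$ and are at least $2\ell^3/r$ apart. The values of $\log(k_n-s_i)$ are then at least $\ell^3/r$ apart. If $\delta'=\delta$, pair each $n$ with $h=n^{-\delta}$. If $\delta'>\delta$, pair it with every $h$ for which $\log h^{-1}$ lies on a fixed grid of spacing $(\ell^3/r)^{1/\gamma}$ in

$$[\delta(r+1),\ \delta(r+1)+r/\ell].$$

In either case there are at least $cr^{\kappa-1}\ell^{-7}$ pairs.

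Let $y=\kappa\ell-\ell^{1/3}$, and let $M$ count the pairs with $\tilde S_{n,h}>y$. By (2.3), each pair is counted with probability at least $e^{-y}$. Hence, for large $i$,

$$EM\ge c\,\ell^{-7}e^{\ell^{1/3}}/r\ge\ell^2/r\ge c/i.$$

Consider two distinct pairs, with bandwidths $h\le h'$ and $\lambda=\log(h'/h)$. By Lemmas 1 and 2(ii), the probability of exceedances at points within $3Ah'$ of each other is at most

$$2\exp(1+C\ell^2-c\ell^3)\quad\text{if }\lambda\le1,\qquad2\exp(r/\ell+C\ell^2-cr)\quad\text{if }\lambda>1.$$

Both bounds are negligible. Exceedances at more distant points occur in independent boxes and have probability at most $Ce^{-2y}$. It follows that $EM^2\le EM+C(EM)^2$, and so

$$P\{M>0\}\ge(EM)^2/EM^2\ge c/i.$$

The second Borel–Cantelli lemma proves (i). □

## 3. Proofs of the theorems

The function $\pi_n(h)$ is jointly Borel in $h$ and $X_1,\dots,X_{k_n}$. Since the $\sigma$-fields are complete, its extrema over $h$ are measurable, and near-optimal values of $h$ can be selected measurably. Its almost sure behavior does not depend on the probability space, so we may use the one in Lemma 5.

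PROOF OF THEOREM 2. Let $\underline\pi$ and $\overline\pi$ denote the lower and upper limits in the theorem, taken along $\mathcal N$. Throughout, $\theta=\theta(n,h)$.

*Suppose first that $a$ is finite.* By (2.9), $(\kappa-o(1))\ell\le\tau\le30\ell$. For fixed $z$, the first factor of (2.5) therefore tends to $G(z)$. By (2.4), the product in (2.5) has $O(\ell\log\ell)$ factors. Each factor with $y_j\le2\kappa\ell/3$ is at least $1-e^{-c\ell}$. By Lemma 6 there is at most one other factor, and if there is one, its $y_j$ equals $S_\theta$. Consequently, uniformly in $h\in H_n$,

$$V_\theta(z)=G(z)\,\Phi\Big(\frac{\tau-S_\theta}{(2\tau)^{1/2}}\Big)+o(1).$$

Lemma 5 and the continuity of $G$ now give, almost surely and uniformly in $h\in H_n$,

$$\pi_n(h)=(1-\alpha)\,\Phi\Big(\frac{\tau-S_\theta}{(2\tau)^{1/2}}\Big)+o(1).\tag{3.1}$$

For $y\ge0$, the function $(\tau-y)/(2\tau)^{1/2}$ increases in $\tau$. By (2.9) and Lemma 6, the argument of $\Phi$ in (3.1) is thus at least $a-o(1)$. At the pairs $(n,h)$ given by Lemma 7(i), we have $\tau=\tau_n+O(1)$ and $S_\theta=\kappa\ell+O(\ell^{1/3})$, so there the argument tends to $a$. Hence $\underline\pi=(1-\alpha)\Phi(a)$.

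*Suppose next that $b$ is finite.* Dropping the product in (2.5), and using (2.9) and the same monotonicity, we get

$$V_\theta(z)\le G(z)^{\Phi(b)}+o(1)\quad\text{uniformly in }h\in H_n.$$

At the pairs given by Lemma 7(ii), we have $\tau=\tau_n+o(1)$ and $S_\theta\le3-\log\ell$. There the first factor of (2.5) tends to $G(z)^{\Phi(b)}$. By (2.4) and (2.7), the product differs from $1$ by at most

$$\nu(-w)\,q(3-\log\ell)\le\frac{Ce^w}{\ell\sigma}=O\big((\log\ell)^{-1/4}\big).$$

Lemma 5 gives $\overline\pi=(1-\alpha)^{\Phi(b)}$.

*The infinite cases follow by comparison.* Suppose that $m_n'\le m_n$ for large $n$, and mark with a prime the quantities belonging to $m'_n$. Then $\pi_n(h)$ is obtained from $\pi_n'(h)$ by integrating out further observations. So, for large $j_0$ and $j_0\le n\in\mathcal N$,

$$\inf_h\pi_n(h)\ge E\Big[\inf_{j\ge j_0,\ j\in\mathcal N}\ \inf_h\pi'_j(h)\ \Big|\ \mathcal F_{k_n}\Big].$$

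Let $n\to\infty$, using the martingale convergence theorem, and then let $j_0\to\infty$. This gives $\underline\pi\ge\underline\pi'$. In the same way, $\overline\pi\le\overline\pi'$.

Every finite value of $a$ or $b$ is attained by some sequence. Comparison with these sequences shows that

- $\underline\pi=0$ if $a=-\infty$, and $\underline\pi\ge1-\alpha$ if $a=\infty$;
- $\overline\pi=1$ if $b=-\infty$, and $\overline\pi\le1-\alpha$ if $b=\infty$.

If $a=\infty$, then also $b=\infty$, so $\underline\pi=\overline\pi=1-\alpha$. Taking expectations in this case shows that $P\{\mathcal C_n(n^{-\delta})\}\to1-\alpha$. Fatou's lemma then gives $E\overline\pi\ge1-\alpha$ for every sequence $m_n$. Hence $\overline\pi=1-\alpha$ almost surely whenever $b=\infty$. □

PROOF OF THEOREM 1. For a rule in $\mathcal B(n_0)$, conditioning on $\mathcal F_{k_n}$ on the event $\{N=n\}$ gives

$$P\{\mathcal C_N(\hat h)\}=E\pi_N(\hat h)\ge E\inf_{n\ge n_0}\inf_{h\in H_n}\pi_n(h).$$

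By Theorem 2, the right side tends to $(1-\alpha)\Phi(a)$.

Conversely, fix $\varepsilon>0$. Let $N$ be the first $n\ge n_0$ in $\mathcal N$ at which $\pi_n(h)<(1-\alpha)\Phi(a)+\varepsilon$ for some $h\in H_n$, and let $\hat h$ be such an $h$. By Theorem 2, $N$ is finite almost surely. The rule is blinded because $k_n$ is nondecreasing, and its coverage is at most $(1-\alpha)\Phi(a)+\varepsilon$.

This proves (1.1), even when $N$ is required to lie in $\mathcal N$. Reversing the inequalities proves (1.2). □

PROOF OF COROLLARY 1. The function $n_\beta$ is strictly increasing and has bounded increments. Let $\mathcal N$ be its range. Put $k_n=\max\{t:n_\beta(t)\le n\}$ for $n\ge n_\beta(3)$, and $k_n=1$ otherwise. Then (A.4) holds and

$$\tau_n=\beta\delta\log_2n+o(1).$$

Thus $a$ is $\infty$, $0$ or $-\infty$ according as $\beta$ is greater than, equal to or less than $\kappa/\delta$.

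In (i), $N_i=n$ implies $T_i\le k_n$. So the intersection of $\{N_i=n\}$ with any event in $\mathcal F_{T_i}$ belongs to $\mathcal F_{k_n}$, and

$$P\{\mathcal C_{N_i}(\hat h_i)\mid\mathcal F_{T_i}\}=E[\pi_{N_i}(\hat h_i)\mid\mathcal F_{T_i}].$$

By Theorem 2, $\pi_{N_i}(\hat h_i)\to1-\alpha$ in probability, and hence in $L^1$. This proves (i).

The pairs $(n_\beta(T),\hat h)$ in (ii) are exactly the rules in $\mathcal B(n_\beta(t_0))$ with $N\in\mathcal N$. So (ii) follows from the proof of (1.1). □

## 4. Numerical values and remarks

The critical fraction tends to zero slowly. Table 1 evaluates the critical relative overrun of Corollary 1 for a prescribed bandwidth. The entries are values of the asymptotic formula; no simulations were run.

TABLE 1. *Values of $2\log_2t/(\delta\log t)$*

| $t$ | $\delta=0.21$ | $\delta=1/3$ | $\delta=1/2$ |
|---|---|---|---|
| $10^3$ | 2.66 | 1.68 | 1.12 |
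| $10^6$ | 1.81 | 1.14 | 0.76 |
| $10^9$ | 1.39 | 0.88 | 0.59 |

At realistic sample sizes the formula thus calls for an overrun comparable to the monitored sample. All of these observations enter the band. The theorems are limit statements for a fixed $f$ and give no finite-sample guarantee.

The hidden observations need not be the most recent ones. Suppose that a set of indices, with $m_n$ members in $\{1,\dots,n\}$, is fixed in advance and withheld from the rule throughout. The estimate is symmetric in the observations, so the conditional coverage is the same function of the first $k_n$ visible observations as before. Theorems 1 and 2 therefore hold unchanged for this design, in which sampling ends as soon as the rule stops.

Finally, the rules that approach the bounds in Theorem 1 depend on $f$. Such rules are available in practice when the band is used to test a specified density. In that setting, (1.1) determines how far an investigator can raise the probability of a false rejection by choosing when to stop and, if $\delta'>\delta$, how much to smooth.

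## REFERENCES

ADLER, R. J. and TAYLOR, J. E. (2007). *Random Fields and Geometry*. Springer, New York.

AHLBERG, D. (2014). Partially observed Boolean sequences and noise sensitivity. *Combin. Probab. Comput.* **23** 317–330.

ANDERSON, T. W. (1964). Sequential analysis with delayed observations. *J. Amer. Statist. Assoc.* **59** 1006–1015.

ANSCOMBE, F. (1952). Large sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* **48** 600–607.

ARMSTRONG, T. B. and KOLESÁR, M. (2018). A simple adjustment for bandwidth snooping. *Rev. Econom. Stud.* **85** 732–765.

BENJAMINI, I., KALAI, G. and SCHRAMM, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. Inst. Hautes Études Sci.* **90** 5–43.

BICKEL, P. J. and ROSENBLATT, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

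BROWN, B. M. and RESNICK, S. I. (1977). Extreme values of independent stochastic processes. *J. Appl. Probab.* **14** 732–739.

CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2014). Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* **42** 1787–1818.

FITHIAN, W., SUN, D. and TAYLOR, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

GINÉ, E. and NICKL, R. (2010). Confidence bands in density estimation. *Ann. Statist.* **38** 1122–1170.

GREEN, A. and TAYLOR, J. (2025). Inference for location and height of peaks of a standardized field after selection. arXiv:2512.04059.

HALL, W. J. and DING, K. (2008). Sequential tests and estimates after overrunning based on $p$-value combination. *IMS Collections* **3** 33–45.

HÜSLER, J. and REISS, R.-D. (1989). Maxima of normal random vectors: between independence and complete dependence. *Statist. Probab. Lett.* **7** 283–286.

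KABLUCHKO, Z. (2009). Extremes of space-time Gaussian processes. *Stochastic Process. Appl.* **119** 3962–3980.

KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

MARTINSEK, A. T. (1993). Fixed width confidence bands for density functions. *Sequential Anal.* **12** 169–177.

ROBBINS, H. (1970). Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.* **41** 1397–1409.

XU, Y. and MARTINSEK, A. T. (1995). Sequential confidence bands for densities. *Ann. Statist.* **23** 2218–2240.
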